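\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\us}{\underline{\sigma}}

\title{Estimating ordered exponential scale parameters under linex loss: a proof by rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of the ordered scale parameters of several exponential distributions under the linex loss function. Kayal and Patra (2023) showed that an equivariant estimator is improved by truncating it to an explicit interval, both for known and for unknown location parameters. We prove their theorem without conditional distributions and without solving a minimization problem. One rescaling of the variable of integration expresses the risk as a constant plus an expected linex distance from a linear function of the data. Truncation reduces this distance at every sample point, which proves the theorem. The best equivariant estimators are read off from the same identity. For two populations, we also find exactly when truncation changes the restricted maximum likelihood estimator.\\[1ex]
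\textbf{Keywords}: Equivariant estimator; Inadmissibility; Linex loss; Order restriction; Risk identity.
\end{abstract}

\section{Introduction}

In life testing, the order of several parameters is often known before any data are collected. A component run under a lighter load, for instance, should last longer on average. An estimator based on one sample alone ignores this knowledge, and can frequently be improved by using the other samples. Accounts of the subject are given by \citet{barlow} and \citet{vaneeden}.

Suppose that $k\ge2$ independent random samples $(X_{j1},\ldots,X_{jn_j})$, $j=1,\ldots,k$, are available, the $j$-th from the density
\begin{equation}
\sigma_j^{-1}\exp\{-(x-\mu_j)/\sigma_j\},\qquad x>\mu_j .
\end{equation}
Put $n=n_1+\cdots+n_k$, and call $\us=(\sigma_1,\ldots,\sigma_k)$ \emph{ordered} if $0<\sigma_1\le\cdots\le\sigma_k$. For fixed $i$ and $p\ne0$, we estimate $\sigma_i$ under the linex loss
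\begin{equation}\label{loss}
L(\sigma_i,\delta)=\ell\Big(p\Big(\frac{\delta}{\sigma_i}-1\Big)\Big),\qquad \ell(x)=e^x-x-1 .
\end{equation}
The risk is $R(\us,\delta)=E_{\us}L(\sigma_i,\delta)\in[0,\infty]$. The function $\ell$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$, and $\ell(x)\ge|x|-2$. We write
\begin{equation}\label{cm}
c(m)=\frac{1-e^{-p/(m+1)}}{p}=\int_0^{1/(m+1)}e^{-pt}\,dt ,
\end{equation}
which is positive and strictly decreasing in $m$.

Improvement by truncation goes back to \citet{stein} and was made into a general method by \citet{bz}. For ordered exponential parameters under squared error loss, see \citet{vms}. \citet{gm21} treat arbitrary equivariant estimators in bivariate models with a bowl-shaped loss. A second method, due to \citet{kubokawa}, compares the best equivariant estimator with monotone modifications of it; see \citet{ks}, \citet{gm23} and \citet{kourouklis}.

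The result considered here is the main theorem of \citet{kp}, stated there as Theorem 2.2 for known locations and as Theorem 3.2 for unknown locations. Their proof follows Brewster and Zidek. One finds the distribution of the $i$-th sample total given the ratios of the totals, differentiates the conditional risk and solves for its minimizer, and uses convexity of the conditional risk to justify moving towards that minimizer. We replace these three steps by the substitution $s\mapsto\lambda s$ in one integral (Lemma~\ref{lem}). What remains is a pointwise comparison.

The estimators are those of Kayal and Patra, and the idea of moving towards the rule that is best at the true parameter is that of Stein and of Brewster and Zidek. The substitution is the one commonly used to compute the gamma moment generating function. Writing an expected loss as its minimum plus a distance from the minimizer is also familiar, for example from Bayes estimation under linex loss \citep[cf.][]{zellner}. Our contribution is the unconditional identity \eqref{id} and the proof based on it.

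Section~\ref{sec2} contains the identity, the theorem for known locations and its applications. Section~\ref{sec3} deduces the results for unknown locations.

\section{Estimating the ordered scale parameters with known locations}\label{sec2}

Let $S_j=\sum_{l=1}^{n_j}(X_{jl}-\mu_j)$. The components of the sufficient statistic $\underline S=(S_1,\ldots,S_k)$ are independent, with $S_j\sim Gamma(n_j,\sigma_j)$. Hence $\underline S$ has density $e^{-Q(s)}h(s)$ on $(0,\infty)^k$, where
\[
Q(s)=\sum_{j=1}^k\frac{s_j}{\sigma_j},\qquad
h(s)=\prod_{j=1}^k\frac{s_j^{\,n_j-1}}{\sigma_j^{n_j}\Gamma(n_j)},
\]
and $E_{\us}Q(\underline S)=n$. A real-valued measurable estimator $\delta(\underline S)$ is called \emph{equivariant} if $\delta(as)=a\delta(s)$ for all $a>0$. These are exactly the estimators $S_i\psi_i(\underline U)$ with $\underline U=(S_j/S_i)_{j\ne i}$. Define
\[
\lambda=e^{p/(n+1)},\qquad c=c(n),\qquad r=p-(n+1)pc,\qquad
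\delta_{\us}=c\sum_{j=1}^k\frac{\sigma_i}{\sigma_j}S_j .
\]

\begin{lemma}\label{lem}
For every $k\ge1$, every $\us\in(0,\infty)^k$ and every equivariant $\delta$,
\begin{equation}\label{id}
R(\us,\delta)=r+\frac1\lambda\,E_{\us}\,\ell\Big(\lambda p\,\frac{\delta-\delta_{\us}}{\sigma_i}\Big).
\end{equation}
\end{lemma}

\begin{proof}
If $E|\delta|=\infty$, both sides are infinite because $\ell(x)\ge|x|-2$. So let $E|\delta|<\infty$. Since $pc=1-\lambda^{-1}$, the argument of $\ell$ in \eqref{id} is
\[
Z=\lambda p\delta/\sigma_i-(\lambda-1)Q .
\]
The substitution $s\mapsto\lambda s$ multiplies $\delta$ and $Q$ by $\lambda$, and $h(s)\,ds$ by $\lambda^n$. Therefore, with values in $(0,\infty]$,
\[
Ee^{p\delta/\sigma_i}=\int e^{p\delta/\sigma_i-Q}\,h\,ds
=\lambda^n\int e^{\lambda p\delta/\sigma_i-\lambda Q}\,h\,ds=\lambda^nEe^{Z}.
\]
Also $e^{-p}\lambda^n=\lambda^{-1}$ and $E(p\delta/\sigma_i)=\lambda^{-1}EZ+npc$. Hence
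\[
R(\us,\delta)=\lambda^{-1}Ee^Z-\lambda^{-1}EZ-npc+p-1=\lambda^{-1}E\ell(Z)+r.\qedhere
\]
\end{proof}

The value of $\lambda$ is simply the one that gives $Ee^Z$ and $-EZ$ the same coefficient in the last line.

When there is no order restriction, each sample may be rescaled separately, and the scale equivariant estimators of $\sigma_i$ are the constant multiples of $S_i$. Apply Lemma~\ref{lem} to the $i$-th sample alone. The expectation in \eqref{id} vanishes for the multiple $c(n_i)S_i$ and is positive for every other one. This gives Theorem 2.1 of \citet{kp}.

\begin{theorem}\label{bsee}
In the unrestricted problem, $c(n_i)S_i$ is the best scale equivariant estimator of $\sigma_i$. Its risk is a finite constant.
\end{theorem}

\subsection{Improving upon a scale equivariant estimator}

Let
\begin{equation}\label{AB}
A_i=c\,(S_1+\cdots+S_i),\qquad
B_i=\begin{cases}c\,(S_1+\cdots+S_k),& i=1,\\ +\infty,& i\ge2.\end{cases}
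\end{equation}
For ordered $\us$, the weight $\sigma_i/\sigma_j$ is at least $1$ when $j\le i$, and lies in $(0,1]$ when $j\ge i$. Consequently
\begin{equation}\label{between}
A_i\le\delta_{\us}\le B_i .
\end{equation}
For an equivariant $\delta$, define the truncated estimator
\begin{equation}\label{trunc}
\delta^0=\max\{A_i,\min\{\delta,B_i\}\},
\end{equation}
which is again equivariant. In the notation of \citet[(2.9)--(2.11)]{kp}, $A_i=S_i\psi_{i*}(\underline U)$, $B_i=S_i\psi_i^*(\underline U)$ and $\delta^0=S_i\psi_{i0}(\underline U)$. We can now prove the main theorem.

\begin{theorem}\label{main}
Let $\delta$ be an equivariant estimator of $\sigma_i$. Under the loss \eqref{loss},
\[
R(\us,\delta^0)\le R(\us,\delta)\qquad\text{for every ordered }\us .
\]
If $P_{\us}(\delta^0\ne\delta)>0$ for some $\us$, then the inequality is strict at every ordered $\us$ at which the two risks are not both infinite.
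\end{theorem}

\begin{proof}
By \eqref{between}, $\delta^0$ lies between $\delta$ and $\delta_{\us}$ at every sample point. Since $\ell$ increases strictly as one moves away from $0$ in either direction,
\[
\ell\Big(\lambda p\,\frac{\delta^0-\delta_{\us}}{\sigma_i}\Big)\le
\ell\Big(\lambda p\,\frac{\delta-\delta_{\us}}{\sigma_i}\Big),
\]
with strict inequality on $\{\delta^0\ne\delta\}$. The density of $\underline S$ is positive, so this event has positive probability under every $\us$ if it does under one. Take expectations and apply Lemma~\ref{lem}.
\end{proof}

\begin{remark}\label{finite}
The exclusion of two infinite risks is tacit in \citet{kp}. For $i=1$ it is not needed for domination. Indeed, at equal scales $0\le\delta^0\le B_1=\delta_{\us}$, so that $R(\us,\delta^0)\le R(\us,0)+R(\us,\delta_{\us})=\ell(-p)+r<\infty$. In general it cannot be dropped. Take $k=i=2$, and let $\delta=S_2^2/(S_1-S_2)$ if $S_1>S_2$ and $\delta=0$ otherwise. Then $\delta^0\ne\delta$ on $\{S_1\le S_2\}$, but $E\delta^0\ge E\delta=\infty$, so both risks are infinite for every $\us$.
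\end{remark}

We turn to the two applications given by Kayal and Patra.

\begin{corollary}\label{cor1}
At every ordered $\us$, the estimator $c(n_i)S_i$ has strictly larger risk than $\min\{c(n_1)S_1,B_1\}$ if $i=1$, and than $\max\{c(n_i)S_i,A_i\}$ if $i\ge2$.
\end{corollary}

\begin{proof}
Since $c(n_1)>c$, these are the truncations \eqref{trunc}. The first differs from $c(n_1)S_1$ when $(S_2+\cdots+S_k)/S_1$ is small. The second differs from $c(n_i)S_i$ when $S_1/S_i$ is large. Now use Theorems~\ref{bsee} and~\ref{main}.
\end{proof}

The estimator (2.12) of \citet{kp} is obtained by applying this corollary to the first two samples only. Next, for $k=2$ the restricted maximum likelihood estimators are
\begin{equation}\label{rml}
\hat\sigma_1=\min\Big\{\frac{S_1}{n_1},\frac{S_1+S_2}{n}\Big\},\qquad
\hat\sigma_2=\max\Big\{\frac{S_2}{n_2},\frac{S_1+S_2}{n}\Big\}.
\end{equation}

\begin{corollary}\label{cor2}
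Let $k=2$ and $\sigma_1\le\sigma_2$. Then $\hat\sigma_1$ is dominated by its truncation if $nc\ne1$, and $\hat\sigma_2$ is dominated by its truncation if $nc>1$. In the remaining cases truncation leaves the estimator unchanged.
\end{corollary}

\begin{proof}
The last assertion follows from $S_1/n\le\hat\sigma_1\le(S_1+S_2)/n\le\hat\sigma_2$. When $S_2/S_1$ is small enough, both estimators equal $(S_1+S_2)/n$, and this value is above $B_1$ if $nc<1$ and below $A_1\le A_2$ if $nc>1$. So in the stated cases truncation acts with positive probability.

It remains to find an ordered $\us$ at which one of the risks is finite. For $i=1$, see Remark~\ref{finite}. For $i=2$, the condition $nc>1$ forces $p<0$ by \eqref{cm}. Whenever $p<n_2$, both $S_2/n_2$ and $(S_1+S_2)/n$ have finite risk at equal scales, and hence so does their maximum.
\end{proof}

\begin{remark}
If $p\ge-1$, then \eqref{cm} gives $c\le e^{1/(n+1)}-1<1/n$. For such $p$, the estimator (2.18) of \citet{kp} is $\hat\sigma_2$ itself, and the comparison for $\sigma_2$ in their Corollary 2.4 is an equality. We make no claim about the admissibility of $\hat\sigma_2$ in this range.
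\end{remark}

\section{Estimating the ordered scale parameters with unknown locations}\label{sec3}

Now let $\mu_1,\ldots,\mu_k$ be unknown and let every $n_j\ge2$. Put
\[
T_j=\sum_{l=1}^{n_j}\big(X_{jl}-X_{j(1)}\big),\qquad X_{j(1)}=\min_l X_{jl}.
\]
It is classical that the $X_{j(1)}$ and $T_j$ are jointly sufficient, and that $T_1,\ldots,T_k$ are independent with $T_j\sim Gamma(n_j-1,\sigma_j)$, whatever the locations. Thus $\underline T=(T_1,\ldots,T_k)$ has the distribution that $\underline S$ has for sample sizes $n_1-1,\ldots,n_k-1$, and no new calculation is required.

In the unrestricted problem, the affine equivariant estimators of $\sigma_i$ based on the sufficient statistic are the constant multiples of $T_i$. Theorem~\ref{bsee} therefore takes the following form.

\begin{theorem}
In the unrestricted problem, $c(n_i-1)T_i=p^{-1}(1-e^{-p/n_i})T_i$ is the best affine equivariant estimator of $\sigma_i$. Its risk is a finite constant.
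\end{theorem}

\subsection{Improving upon an affine equivariant estimator}

Separate shifts of the samples together with a common change of scale lead to the estimators $\delta=T_i\phi_i(\underline V)$, where $\underline V=(T_j/T_i)_{j\ne i}$. Put $c'=c(n-k)$ and
\[
A_i'=c'(T_1+\cdots+T_i),\qquad
B_i'=\begin{cases}c'(T_1+\cdots+T_k),& i=1,\\ +\infty,& i\ge2.\end{cases}
\]
Then $\delta^0=\max\{A_i',\min\{\delta,B_i'\}\}$ is the estimator $T_i\phi_{i0}(\underline V)$ of \citet[(3.7)--(3.9)]{kp}.

\begin{theorem}\label{main2}
Let $\delta=T_i\phi_i(\underline V)$. Under the loss \eqref{loss}, the risk of $\delta^0$ is at most that of $\delta$, for all locations and every ordered $\us$. If $P_{\us}(\delta^0\ne\delta)>0$ for some $\us$, then it is strictly smaller at every such parameter point at which the two risks are not both infinite.
\end{theorem}

\begin{proof}
This is Theorem~\ref{main} for the sample sizes $n_j-1$, whose sum is $n-k$.
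\end{proof}

For $k=2$, the restricted maximum likelihood estimators $\tilde\sigma_1$ and $\tilde\sigma_2$ are given by \eqref{rml} with $T_j$ in place of $S_j$ and the same denominators.

\begin{corollary}
Suppose that $\us$ is known to be ordered.
\begin{enumerate}
\item[(i)] The estimator $c(n_i-1)T_i$ has strictly larger risk than its truncation at every parameter point.
\item[(ii)] Let $k=2$. Truncation changes $\tilde\sigma_1$ if and only if $nc'\ne1$, and the truncated estimator then dominates $\tilde\sigma_1$. Truncation changes $\tilde\sigma_2$ if and only if $nc'>1$, and the truncated estimator then dominates $\tilde\sigma_2$ provided $p<n_2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Corollary~\ref{cor1} for the sample sizes $n_j-1$. For (ii), repeat the proof of Corollary~\ref{cor2} with $T_j,c',A_i',B_i'$ in place of $S_j,c,A_i,B_i$. The inequality $p<n_2$, which was deduced there, is now a hypothesis.
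\end{proof}

\section{Conclusion}

Up to an additive constant and a positive factor, the linex risk of an equivariant estimator of $\sigma_i$ is its expected linex distance from $c\sum_j(\sigma_i/\sigma_j)S_j$. The order restriction confines this sum to an interval computed from the data, so truncation to that interval can only lower the risk. This proves the theorem of Kayal and Patra for every $k$, every component and every $p\ne0$, with known or unknown locations. The argument uses the exponential form of both the density and the loss, and so it does not replace the method of Brewster and Zidek in general models.

\end{document}
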